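# A Short Proof of the Convergence Rates for Occupation Density Estimation with Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the pointwise and uniform convergence rates obtained by Zhang, Li, and Bollerslev (2022) for spot estimators of price and noise volatility. The setting is theirs: Itô semimartingale volatilities, price jumps of limited activity, polynomially $\rho$-mixing noise, and random sampling with a continuous intensity. A single lemma on sums over random blocks reduces the problem to two conditional moments of one summand, and we compute these directly. The argument needs slightly weaker assumptions and sharpens some of the bounds. We also recover their rate for kernel estimators of an $L_1$-Hölder occupation density, and improve it for the pre-averaging estimators. This second step requires a positive transform or a kernel with polynomially small tails. Such a condition is tacit in the original and cannot be omitted.

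**Keywords:** high-frequency data; spot volatility; occupation density; pre-averaging; dependent noise; random sampling.

**JEL:** C14, C22, C58.

## 1 Introduction

Neither the volatility of an efficient price nor that of the noise around it can be observed. Zhang, Li, and Bollerslev (2022), henceforth ZLB, estimate both from tick data and use the estimates to recover occupation densities. Their Theorem 1 gives pointwise and uniform rates for the spot estimators and carries nearly all of the technical burden. Their Theorem 2 converts spot rates into a rate for the density.¹ We give a short proof of both.

The estimators combine the pre-averaging of Jacod, Li, Mykland, Podolskij, and Vetter (2009), the truncation of Mancini (2001), and the noise corrections of Jacod, Li, and Zheng (2017, 2019). The density step goes back to Li, Todorov, and Tauchen (2013), who work without noise. Christensen, Thyrsgaard, and Veliyev (2019) estimate occupation times from noisy, regularly spaced data. Limit distributions for other spot estimators appear in Bibinger, Hautsch, Malec, and Reiss (2019), Li and Linton (2021), and Liu and Liu (2022). For the theorems considered here, the proof in ZLB is the only one we know.

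That proof divides the error of the price volatility estimator into five terms and bounds them case by case. It relies on Lemmas A.2, A.5 and A.6 of Jacod, Li, and Zheng (2019), and on an adaptation of the proof of their Lemma A.7. We use no lemma from either paper.

Our starting point is that the estimators are built from three sums of the same kind: truncated pre-averaged squares, noise autocovariances, and the number of observations. In each, a summand depends on $m$ consecutive observations. Lemma 1 shows that any such sum, multiplied by the typical sampling interval $\Delta_n$, approximates a time integral with an error governed by $\sqrt{m\Delta_n}$. It asks only that a summand have a bounded conditional second moment and a conditional mean that is correct up to $\sqrt{m\Delta_n}$.

This tolerance is exactly what the Cauchy–Schwarz inequality delivers when the coefficients are frozen over one window. The lemma therefore applies to the summands as they stand, with truncation, jumps and noise included. One application gives both the pointwise and the uniform rate.

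The individual devices are classical. Freezing coefficients and elementary truncation inequalities are used throughout Jacod and Protter (2012). We count observations as in Wald's identity, and bound moments of the noise by the martingale decomposition of Gordin (1969) and McLeish (1975). Our contribution is the reduction that makes these devices sufficient.

Section 2 describes the model. Section 3 states the results and compares them with those of ZLB. Section 4 offers closing remarks, and the proofs are in Section 5.

¹ Numbering refers to the version of ZLB dated September 12, 2019.

## 2 Setup and assumptions

### 2.1 Latent and observed prices

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$, the efficient log-price is

$$
X_t=x_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+X^d_t,\qquad X^d_t=\int_0^t\!\!\int_{\mathbb R}\delta(s,z)\,\mu(ds,dz). \tag{2.1}
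$$

Here $W$ is a Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu(ds,dz)=ds\otimes\lambda(dz)$, and $\delta$ is predictable. At stopping times $0=T_0<T_1<\cdots$, which depend on $n$, we observe

$$
Y_j=X_{T_j}+\gamma_{T_j}\chi_j. \tag{2.2}
$$

The sample period is $[0,1]$. We write $d_j=T_{j+1}-T_j$ and $N_t=\#\{j\ge1:T_j\le t\}$.

### 2.2 Occupation densities

Let $\theta=(\sigma^2,\gamma^2)$ and $Z=g(\theta)$. The examples studied by ZLB are $Z=\sigma$, $\gamma$ and $\gamma/\sigma$. An occupation density of $Z$ is a random function $f_Z$ such that

$$
\int_0^1\varphi(Z_s)\,ds=\int_{\mathbb R}\varphi(y)f_Z(y)\,dy\quad\text{for all bounded Borel }\varphi. \tag{2.3}
$$

### 2.3 Regularity conditions

Let $\Delta_n\to0$ be a positive deterministic sequence. A bound holds *locally* if it holds up to each member of a sequence of stopping times increasing to infinity. The stopping times do not depend on $n$. Constants and dominating functions may depend on the stopping time, but not on $n$ or $j$.

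**Assumption 1.** *There is a continuous, strictly positive process $\alpha$ such that, locally in $T_j$ and for each $p\ge2$,*

$$
\big|\mathbb E[\alpha_{T_j}d_j\mid\mathcal F_{T_j}]-\Delta_n\big|\le K\Delta_n^{3/2},\qquad \mathbb E[(\alpha_{T_j}d_j)^p\mid\mathcal F_{T_j}]\le K_p\Delta_n^p .
$$

**Assumption 2.** *The sequence $(\chi_j)_{j\in\mathbb Z}$ is stationary and independent of $\mathcal F_\infty$. It has mean zero, variance one, and all moments finite. The maximal correlation $\rho_k$ between $\sigma(\chi_j:j\le0)$ and $\sigma(\chi_j:j\ge k)$ is $O(k^{-v})$ for some $v\ge3$.*

**Assumption 3.** *(i) The drift $b$ is locally bounded. For some $r\in(0,1]$, locally $|\delta(t,z)|^r\wedge1\le\Gamma(z)$ with $\Gamma$ deterministic and $\lambda$-integrable.*

*(ii) Each of $\alpha,\sigma,\gamma$ has the form*

$$
\psi_t=\psi_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+\int_0^t\tilde\sigma'_s\,dW'_s+\big(\tilde\delta1_{\{|\tilde\delta|\le1\}}\big)\star(\mu-\nu)_t+\big(\tilde\delta1_{\{|\tilde\delta|>1\}}\big)\star\mu_t .
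$$

*Here $\star$ denotes integration over $[0,t]\times\mathbb R$, $W'$ is a Brownian motion orthogonal to $W$, and $\tilde b,\tilde\sigma,\tilde\sigma'$ are adapted and locally bounded. The function $\tilde\delta$ is predictable, and locally $\tilde\delta(t,z)^2\wedge1\le\Psi(z)$ with $\Psi$ deterministic and $\lambda$-integrable.*

*(iii) The processes $\sigma$ and $\gamma$ are locally bounded and locally bounded away from zero.*

Assumptions 1–3 of ZLB imply these conditions. ZLB also require $v>4$, an exponent above $3/2$ in Assumption 1, a law of large numbers for $N_t$, and a semimartingale drift.

## 3 Estimators and convergence rates

### 3.1 Spot estimators

The estimators are those of ZLB. Let $w$ be a Lipschitz function that vanishes outside $(0,1)$, with $\int w^2>0$. Given integers $h_n,k_n,k_n'$, put $w_q=w(q/h_n)$ and $\bar w_q=w_{q+1}-w_q$, and define

$$
\tilde Y_j=\sum_{q=1}^{h_n-1}w_q\,(Y_{j+q}-Y_{j+q-1}),\qquad \bar Y_j=\frac1{k_n}\sum_{q=0}^{k_n-1}Y_{j+q},
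$$

$$
\phi=\frac1{h_n}\sum_{q\in\mathbb Z}w_q^2,\qquad \bar\phi_l=h_n\sum_{q\in\mathbb Z}\bar w_q\bar w_{q-l}.
$$

The blocks are $I_i=[(i-1)L_n,iL_n)$ for $1\le i\le M_n=\lfloor1/L_n\rfloor$. Let $J_i=\min\{j:T_j\ge(i-1)L_n\}$ and $n_i=N_{iL_n}-N_{(i-1)L_n}$. With empty sums equal to zero, set

$$
U_i(l)=\sum_{j=J_i}^{J_i+n_i-5k_n}(Y_j-\bar Y_{j+2k_n})(Y_{j+l}-\bar Y_{j+4k_n}).
$$

For $t\in I_i$ and a threshold $u_n$, the spot estimators are

$$
\hat\sigma_t^2=\frac1{L_nh_n\phi}\sum_{j=J_i}^{J_i+n_i-h_n}\tilde Y_j^2\,1_{\{|\tilde Y_j|\le u_n\}}-\frac1{L_nh_n^2\phi}\sum_{|l|\le k_n'}\bar\phi_l\,U_i(|l|),\qquad \hat\gamma_t^2=\frac{U_i(0)}{n_i}, \tag{3.1}
$$

with $0/0=0$. Times in $[M_nL_n,1]$ are assigned to the last block.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $h_n\asymp\Delta_n^{-1/2}$, $k_n\asymp\Delta_n^{-1/5}$, $k_n'\asymp\Delta_n^{-1/8}$, $L_n\asymp\Delta_n^\tau$ and $u_n\asymp(h_n\Delta_n)^\varpi$, where*

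$$
0<\tau<\frac12,\qquad \frac1{4-2r}\le\varpi<\frac{2v-3}{4v-4}. \tag{3.2}
$$

*(a) For each $t\in[0,1]$,*

$$
\hat\sigma_t^2-\sigma_t^2=O_p\big(\Delta_n^{\tau/2}\vee\Delta_n^{1/4-\tau/2}\big),\qquad \hat\gamma_t^2-\gamma_t^2=O_p\big(\Delta_n^{\tau/2}\vee\Delta_n^{2/5-\tau/2}\big).
$$

*The same bounds hold for $\int_0^1|\hat\sigma_t^2-\sigma_t^2|\,dt$ and $\int_0^1|\hat\gamma_t^2-\gamma_t^2|\,dt$, respectively.*

*(b) Uniformly over blocks,*

$$
\begin{aligned}
\max_{i\le M_n}\Big|\hat\sigma^2_{(i-1)L_n}-\frac1{L_n}\int_{I_i}\sigma_s^2\,ds\Big|&=O_p\big(\Delta_n^{1/4-\tau}\big),\\
\max_{i\le M_n}\Big|\hat\gamma^2_{(i-1)L_n}-\frac1{L_n}\int_{I_i}\gamma_s^2\,ds\Big|&=O_p\big(\Delta_n^{2/5-\tau}\vee\Delta_n^{\tau/2}\log(\Delta_n^{-1})^{1/2}\big).
\end{aligned}
$$

This contains Theorem 1 of ZLB. They assume $\tau<1/3$ in (a) and $\tau<11/60$ in (b). Their range for $\varpi$ is open and has $\lfloor v\rfloor$ in place of $v$, and their restriction on $r$ says exactly that this range is nonempty.

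Their bounds are also no smaller than ours. In (a) they state the exponent $3/10-\tau/2$ in place of $2/5-\tau/2$, although the latter can be read off their display (6.29). In (b) they have an additional term $\Delta_n^{11/40-3\tau/2}$ in the first line, and the exponent $2/5-3\tau/2$ in place of $2/5-\tau$ in the second.

### 3.2 Occupation density estimators

Let $H$ be a bounded Lipschitz kernel with $\int H=1$, and let $\delta_n\to0$ be a bandwidth. For any estimator $\hat\theta$ of the path of $\theta$, set

$$
\hat f_Z(x)=\int_0^1\frac1{\delta_n}H\Big(\frac{g(\hat\theta_s)-x}{\delta_n}\Big)\,ds,
$$

where $g$ is extended from $(0,\infty)^2$ to $\mathbb R^2$ in any measurable way.

**Assumption 4.** *The density $f_Z$ exists, and there is $\beta\in(0,1]$ with the following property. For each compact $\mathcal K\subset(0,\infty)$, we have $\mathbb E|f_Z(y)-f_Z(y')|\le K_{\mathcal K}|y-y'|^\beta$ for $y,y'\in\mathcal K$.*

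**Theorem 2.** *Suppose that (i) Assumptions 3(iii) and 4 hold; (ii) $\int|H(z)||z|^\beta dz<\infty$; (iii) $g$ is Lipschitz on compact subsets of $(0,\infty)^2$; (iv) either $g>0$ on $(0,\infty)^2$, or $H(z)=O(|z|^{-1-\beta})$ as $|z|\to\infty$.*

*(a) If $\int_0^1\|\hat\theta_s-\theta_s\|\,ds=O_p(e_n)$, then for each $x>0$,*

$$
\hat f_Z(x)-f_Z(x)=O_p\big(\delta_n^{-2}e_n\vee\delta_n^\beta\big).
$$

*(b) Let $\sigma$ and $\gamma$ satisfy Assumption 3(ii), and let $\hat\theta$ be constant on blocks as in Section 3.1, with $L_n\asymp\Delta_n^\tau$ and $\tau>0$. If*

$$
\max_{i\le M_n}\Big\|\hat\theta_{(i-1)L_n}-\frac1{L_n}\int_{I_i}\theta_s\,ds\Big\|=O_p(a_n),
$$

*then (a) applies with $e_n=a_n\vee\Delta_n^{\tau/2}$.*

Part (b) is Theorem 2 of ZLB with two tacit conditions written out. One is their standing Assumption 3(ii), which produces the term $\Delta_n^{\tau/2}$. The other is (iv), which holds for all their examples and for every compactly supported kernel. It is needed because Assumption 4 controls $f_Z$ only on $(0,\infty)$.²

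Part (a) needs only the integrated error, so it combines directly with Theorem 1(a).

**Corollary 1.** *Suppose the conditions of Theorem 1 hold with $\tau=1/4$, together with (i)–(iv) of Theorem 2. If $\hat\theta$ is given by (3.1) and $\delta_n\asymp\Delta_n^{1/(16+8\beta)}$, then for each $x>0$,*

$$
\hat f_Z(x)-f_Z(x)=O_p\big(\Delta_n^{\beta/(16+8\beta)}\big).
$$

Here $e_n=\Delta_n^{1/8}$. Combining the two theorems as stated in ZLB gives at best $e_n=\Delta_n^{11/160}$, up to a logarithm.

² Without (iv) the statement is false. Take $\sigma_t^2=1+e^{-1/t}$, $\gamma=1$ and $Z=1-\sigma^2$, so that $f_Z=0$ on $(0,\infty)$. Let $H(z)$ be proportional to $\sum_{q\ge1}(3^{-q}-|z+4^q|)^+$. Conditions (i)–(iii) hold with $\beta=1$. The times $t\le1/\log(2\cdot12^q)$ alone give $\int_0^14^qH(4^q(Z_t-1))\,dt\ge c\,(4/3)^q/q$. Now let $\hat\theta$ consist of the exact block averages, and let $\delta_n=4^{-q_n}\to0$ so slowly that $\delta_n^{-2}\Delta_n^{\tau/2}\to0$. By (5.12) below, $\hat f_Z(1)\to\infty$.

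## 4 Conclusion

Under Assumptions 1–3 and the stated tuning conditions, the spot rates of ZLB follow from one approximation lemma and two conditional moments for each type of summand. The lemma does not use the quadratic form of the summands, so it is available for other local statistics of noisy, randomly sampled prices. It yields orders of magnitude only. Limit distributions require finer estimates, and we make no claim that the density rate is optimal.

## 5 Proofs

We drop the index $n$ from $\Delta,h,k,k',L,M,u$ and take $n$ large. The constant $K$ may vary, but never depends on $n$ or on a block, observation or lag index. We write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{T_j}]$. This conditioning carries no information about $\chi$.

By the usual localization (Jacod and Protter (2012), Section 4.4.1), in proving Theorem 1 we may alter the processes from a stopping time $S$ onward, where $\mathbb P(S\le1)$ is arbitrarily small. We may thus assume that $b,\sigma,\gamma,\alpha,1/\alpha$ and $X^d$ are bounded, as are $\tilde b,\tilde\sigma,\tilde\sigma'$, $\int|\delta|^rd\lambda$ and $\int\tilde\delta^2d\lambda$. Once $T_j>S$, we continue the sampling scheme by $d_j=\Delta/\alpha_{T_j}$, so that Assumption 1 holds globally. The estimators use only data from $[0,1]$, so they are unchanged on $\{S>1\}$.

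We record four standard estimates. First, Assumption 1 and Minkowski's inequality give

$$
|\mathbb E_jd_j-\Delta/\alpha_{T_j}|\le K\Delta^{3/2},\qquad \mathbb E_j(T_{j+m}-T_j)^p\le K(m\Delta)^p\quad(p\ge1). \tag{5.1}
$$

Second, call an adapted càdlàg process $V$ *regular* if $|V|\le K$ and, for all finite stopping times $T\le T'$,

$$
\mathbb E\Big[\sup_{T\le s\le T'}|V_s-V_T|^2\,\Big|\,\mathcal F_T\Big]\le K\,\mathbb E[T'-T\mid\mathcal F_T]. \tag{5.2}
$$

Each of $\alpha,\sigma,\gamma$ is bounded and is the sum of a Lipschitz process and a martingale with Lipschitz angle bracket. Each is therefore regular, by Doob's inequality. So is $1/\alpha$, and so are sums and products of regular processes.

Third, for $p\ge2$ and $m\Delta\le1$,

$$
\mathbb E_j\sum_{T_j<s\le T_{j+m}}|X_s-X_{s-}|^r\le Km\Delta,\qquad \mathbb E_j|X_{T_{j+m}}-X_{T_j}|^p\le Km\Delta. \tag{5.3}
$$

The first bound follows on replacing $\mu$ by its compensator. For the second, apply the Burkholder–Davis–Gundy (BDG) inequality to the Brownian part. For $X^d$, use its boundedness, the subadditivity of $|\cdot|^r$, and the first bound.

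Fourth, for regular $V$ and $q\ge1$,

$$
\Big|\mathbb E_j\Big[\frac1\Delta\int_{T_{j+q-1}}^{T_{j+q}}\alpha_sV_s\,ds\Big]-V_{T_j}\Big|\le K\sqrt{q\Delta}. \tag{5.4}
$$

For $q=1$, replacing $\alpha_sV_s$ by its value at $T_j$ costs $K\sqrt\Delta$, by Cauchy–Schwarz, (5.1) and (5.2). The first bound in (5.1) then applies. For general $q$, use this case at $T_{j+q-1}$ together with $\mathbb E_j|V_{T_{j+q-1}}-V_{T_j}|\le K\sqrt{q\Delta}$.

### 5.1 Proof of Theorem 1

For variables $(Q_i)_{i\le M}$ and a deterministic $c=c_n$, write $Q_i=\mathcal O(c)$ if $Q_i=Q_{i,1}+Q_{i,2}$ with

$$
\|Q_{i,1}\|_1\le KcL,\qquad \|Q_{i,2}\|_2\le Kc\sqrt L .
$$

Such bounds can be added. Since $ML\le1$ and $\max_i|Q_i|\le\sum_i|Q_{i,1}|+(\sum_iQ_{i,2}^2)^{1/2}$,

$$
Q_i=\mathcal O(c)\quad\Longrightarrow\quad \max_i\mathbb E|Q_i|\le Kc\sqrt L\quad\text{and}\quad\mathbb E\max_i|Q_i|\le Kc. \tag{5.5}
$$

**Lemma 1.** *Let $V$ be regular and $m=m_n\ge2$. Suppose that each $\xi_j$ is measurable with respect to $\mathcal F_{T_{j+m}}\vee\sigma(\chi_j,\dots,\chi_{j+m})$, and that*

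$$
\mathbb E_j\xi_j^2\le K,\qquad |\mathbb E_j\xi_j-V_{T_j}|\le K\sqrt{m\Delta}. \tag{5.6}
$$

*Then*

$$
\Delta\sum_{j=J_i}^{J_i+n_i-m}\xi_j=\int_{I_i}\alpha_sV_s\,ds+\mathcal O\big(\sqrt{m\Delta}\big).
$$

*The implied constant depends on $\xi$ and $V$ only through the constants in the hypotheses.*

**Proof.** Let $B=\{j:T_j\in I_i\}$, and note that $\{j\in B\}\in\mathcal F_{T_j}$. On every path, $\sum_{j\in B}(d_j\wedge L)\le2L$. By (5.1),

$$
\mathbb E_j(d_j\wedge L)\ge\mathbb E_jd_j-\mathbb E_jd_j^2/L\ge\Delta/K.
$$

Taking expectations in the pathwise bound therefore gives

$$
\mathbb E|B|\le KL/\Delta. \tag{5.7}
$$

We have $B=\{J_i,\dots,J_{i+1}-1\}$, and $|B|$ differs from $n_i$ by at most one. Hence the sum in the lemma runs over $B\setminus B'$, where $B'\subset B$ and $|B'|\le m$. Put

$$
\eta_j=\xi_j-\frac1\Delta\int_{T_j}^{T_{j+1}}\alpha_sV_s\,ds,\qquad \zeta_j=1_{\{j\in B\}}(\eta_j-\mathbb E_j\eta_j).
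$$

By (5.1), (5.4) and (5.6), $\mathbb E_j\eta_j^2\le K$ and $|\mathbb E_j\eta_j|\le K\sqrt{m\Delta}$. The error to be bounded equals

$$
\Delta\sum_{j\in B}\mathbb E_j\eta_j\;+\;\Delta\sum_{j\ge0}\zeta_j\;-\;\Delta\sum_{j\in B'}\xi_j\;+\;\Big(\int_{T_{J_i}}^{T_{J_{i+1}}}-\int_{I_i}\Big)\alpha_sV_s\,ds .
$$

By (5.7), the first term has $L_1$ norm at most $KL\sqrt{m\Delta}$. We show that each of the others has second moment at most $Km\Delta L$.

For the second term, let $\bar\zeta_j=\mathbb E[\zeta_j\mid\mathcal F_\infty]$. By independence, this is obtained by integrating out $\chi$. It is thus $\mathcal F_{T_{j+m}}$-measurable, and $\mathbb E_j\bar\zeta_j=0$. For $q>m$ it follows that $\mathbb E[\bar\zeta_j\bar\zeta_{j+q}]=0$. Moreover, given $\mathcal F_\infty$, the variables $\zeta_j$ and $\zeta_{j+q}$ are functions of stretches of $\chi$ that lie $q-m$ apart. Therefore

$$
|\mathbb E[\zeta_j\zeta_{j+q}]|=\big|\mathbb E\,\mathrm{Cov}(\zeta_j,\zeta_{j+q}\mid\mathcal F_\infty)\big|\le\tfrac12\rho_{q-m}\big(\mathbb E\zeta_j^2+\mathbb E\zeta_{j+q}^2\big).
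$$

For $q\le m$, the final bound holds with $1$ in place of $\rho_{q-m}$. Summing, with Fatou's lemma to pass to the infinite sum, we obtain

$$
\mathbb E\Big(\sum_j\zeta_j\Big)^2\le\Big(2m+1+2\sum_{q\ge1}\rho_q\Big)\sum_j\mathbb E\zeta_j^2\le Km\,\mathbb E|B|\le KmL/\Delta .
$$

For the third term, $(\sum_{j\in B'}\xi_j)^2\le m\sum_{j\in B}\xi_j^2$, and the expectation of this is again at most $KmL/\Delta$.

The fourth term is bounded by $KD$, where $D=\max\{d_j:T_j<ML\}$. By (5.1) and (5.7),

$$
\mathbb ED^4\le\sum_j\mathbb E\big[1_{\{T_j<ML\}}\mathbb E_jd_j^4\big]\le K\Delta^3.
$$

Hence $\mathbb ED^2\le K\Delta^{3/2}\le K\Delta L$, because $\tau<1/2$. *Q.E.D.*

The next inequality is of a well-known type; see Shao (1995) for more general moment bounds under $\rho$-mixing. We include its brief proof.

**Lemma 2.** *If $2\le p<2v$, then $\|\sum_qa_q\chi_q\|_p\le K(\sum_qa_q^2)^{1/2}$ for every finitely supported real sequence $(a_q)$.*

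**Proof.** Let $\mathcal G_q=\sigma(\chi_j:j\le q)$ and $\pi_l=\|\mathbb E[\chi_l\mid\mathcal G_0]\|_p$. The variable $\mathbb E[\chi_l\mid\mathcal G_0]$ has $L_2$ norm at most $\rho_l$, and each of its higher moments is bounded in $l$. Fix $\kappa\in(1/v,2/p)$. Hölder's inequality gives $\pi_l\le K\rho_l^\kappa$, which is summable. In particular, $\chi_q=\sum_{l\ge0}D_{q,l}$ in $L_p$, where

$$
D_{q,l}=\mathbb E[\chi_q\mid\mathcal G_{q-l}]-\mathbb E[\chi_q\mid\mathcal G_{q-l-1}].
$$

For fixed $l$ these are martingale differences in $q$, with $\|D_{q,l}\|_p\le2\pi_l$. The inequalities of Burkholder and Minkowski give $\|\sum_qa_qD_{q,l}\|_p\le K\pi_l(\sum_qa_q^2)^{1/2}$. Now sum over $l$. *Q.E.D.*

It remains to check (5.6). Put $R(l)=\mathbb E[\chi_0\chi_l]$ and $c_l=\bar\phi_l/(h^2\Delta\phi)$. Then $|R(l)|\le\rho_{|l|}$. Since $|\bar w_q|\le K/h$ and $\phi\to\int w^2>0$, we also have $|c_l|\le K$.

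**Lemma 3.** *The hypotheses of Lemma 1 hold in each of the following cases:*

*(a) $\xi_j=(Y_j-\bar Y_{j+2k})(Y_{j+l}-\bar Y_{j+4k})$, with $m=5k$ and $V=R(l)\gamma^2$, uniformly in $0\le l\le k$;*

*(b) $\xi_j=(h\Delta\phi)^{-1}\tilde Y_j^2\,1_{\{|\tilde Y_j|\le u\}}$, with $m=h$ and $V=\sigma^2/\alpha+\gamma^2\sum_{l\in\mathbb Z}c_lR(l)$.*

**Proof.** In both cases the measurability of $\xi_j$ and the regularity of $V$ are clear.

(a) For $0\le q\le5k$, write

$$
Y_{j+q}=X_{T_j}+\gamma_{T_j}\chi_{j+q}+z_q,\qquad z_q=X_{T_{j+q}}-X_{T_j}+(\gamma_{T_{j+q}}-\gamma_{T_j})\chi_{j+q}.
$$

By (5.1)–(5.3), $\mathbb E_jz_q^2\le Kk\Delta$ and $\mathbb E_jz_q^4\le K$. The level $X_{T_j}$ cancels in both factors of $\xi_j$. Each factor thus has a bounded conditional fourth moment, so $\mathbb E_j\xi_j^2\le K$. Define $\bar\chi$ in the same way as $\bar Y$. By Cauchy–Schwarz,

$$
\Big|\mathbb E_j\xi_j-\gamma_{T_j}^2\,\mathbb E\big[(\chi_0-\bar\chi_{2k})(\chi_l-\bar\chi_{4k})\big]\Big|\le K\sqrt{k\Delta}.
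$$

The last expectation is $R(l)$ plus three covariances across gaps of at least $k$. Their total is at most $3\rho_k\le K\Delta^{3/5}\le K\sqrt{k\Delta}$ in absolute value.

(b) Let $\varepsilon=h\Delta\asymp1/h$, so that $\sum_q\bar w_q^2\le K\varepsilon$. Let $G_s=\sum_{q=1}^{h-1}w_q1_{(T_{j+q-1},T_{j+q}]}(s)$, a bounded predictable process. Summation by parts gives $\tilde Y_j=x+y$, where $y=\int G_s\,dX^d_s$ and

$$
x=\int G_sb_s\,ds+\int G_s\sigma_s\,dW_s-\sum_q\bar w_q\gamma_{T_{j+q}}\chi_{j+q}.
$$

The upper bound on $\varpi$ in (3.2) says that $(2v-2)(1-2\varpi)>1$. We may therefore fix $p\in[4,2v)$ with $(p-2)(1-2\varpi)\ge1$. This choice and the lower bound on $\varpi$ give, respectively,

$$
u^{2-p}\varepsilon^{p/2}\le K\varepsilon^{3/2},\qquad u^{2-r}\le K\varepsilon^{1/2}. \tag{5.8}
$$

By BDG, (5.1), and Lemma 2 applied conditionally on $\mathcal F_\infty$, we have $\mathbb E_j|x|^p\le K\varepsilon^{p/2}$. By (5.3), $\mathbb E_j|y|^r\le K\varepsilon$.

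We first remove the truncation. For all real $x$ and $y$,

$$
\big|(x+y)^21_{\{|x+y|\le u\}}-x^2\big|\le4x^21_{\{|x|>u/2\}}+2u\,(|y|\wedge u).
$$

Indeed, the left side never exceeds $u^2\vee x^2$, which settles the case $|x|\vee|y|>u/2$. In the remaining case it equals $|2xy+y^2|\le2u|y|$. Using $|y|\wedge u\le u^{1-r}|y|^r$ and (5.8), we get

$$
\begin{aligned}
|\varepsilon\phi\,\mathbb E_j\xi_j-\mathbb E_jx^2|&\le K\big(u^{2-p}\,\mathbb E_j|x|^p+u^{2-r}\,\mathbb E_j|y|^r\big)\le K\varepsilon^{3/2},\\
(\varepsilon\phi)^2\,\mathbb E_j\xi_j^2&\le K\big(\mathbb E_jx^4+u^{4-r}\,\mathbb E_j|y|^r\big)\le K\varepsilon^2 .
\end{aligned}
$$

The second line is the first requirement in (5.6).

To compute $\mathbb E_jx^2$, drop the drift and freeze $\gamma$, setting

$$
x'=\int G_s\sigma_s\,dW_s-\gamma_{T_j}\sum_q\bar w_q\chi_{j+q}.
$$

By (5.1), (5.2) and Lemma 2 with exponent 2,

$$
\mathbb E_j(x-x')^2\le K\varepsilon^2+K\sum_q\bar w_q^2\,\mathbb E_j(\gamma_{T_{j+q}}-\gamma_{T_j})^2\le K\varepsilon^2 .
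$$

Hence $|\mathbb E_jx^2-\mathbb E_jx'^2|\le K\varepsilon^{3/2}$ by Cauchy–Schwarz. The cross term in $\mathbb E_jx'^2$ vanishes because $\chi$ is centered and independent of $\mathcal F_\infty$. Thus

$$
\mathbb E_jx'^2=\sum_qw_q^2\,\mathbb E_j\int_{T_{j+q-1}}^{T_{j+q}}\sigma_s^2\,ds+\frac{\gamma_{T_j}^2}{h}\sum_l\bar\phi_lR(l).
$$

By (5.4) applied to $\sigma^2/\alpha$, this is within $K\varepsilon^{3/2}$ of $\varepsilon\phi V_{T_j}$. Dividing by $\varepsilon\phi$ gives the second requirement in (5.6). *Q.E.D.*

**Proof of Theorem 1.** Apply Lemma 1 to the summands of Lemma 3(a), and also to $\xi_j=V=1$ with $m=2$. Uniformly in $0\le l\le k'$, we obtain

$$
\Delta U_i(l)=R(l)\int_{I_i}\alpha_s\gamma_s^2\,ds+\mathcal O(\Delta^{2/5}),\qquad \Delta n_i=\int_{I_i}\alpha_s\,ds+\mathcal O(\Delta^{1/2}). \tag{5.9}
$$

The second sum has $(n_i-1)^+$ terms, and the discrepancy of at most $\Delta$ is absorbed in the error.

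With $\xi_j$ as in Lemma 3(b), definition (3.1) reads

$$
L\hat\sigma^2_{(i-1)L}=\Delta\sum_{j=J_i}^{J_i+n_i-h}\xi_j-\sum_{|l|\le k'}c_l\,\Delta U_i(|l|).
$$

A third application of Lemma 1, together with (5.9), gives

$$
Q_i\equiv L\hat\sigma^2_{(i-1)L}-\int_{I_i}\sigma_s^2\,ds=\sum_{|l|>k'}c_lR(l)\int_{I_i}\alpha_s\gamma_s^2\,ds+\mathcal O\big(\Delta^{1/4}+k'\Delta^{2/5}\big)=\mathcal O(\Delta^{1/4}). \tag{5.10}
$$

The last step uses $\sum_{l>k'}\rho_l\le K/k'^2\le K\Delta^{1/4}$ and $k'\Delta^{2/5}\asymp\Delta^{11/40}$.

For the noise variance, let $Q_i'=\mathcal O(\Delta^{2/5})$ and $Q_i''=\mathcal O(\Delta^{1/2})$ be the two errors in (5.9) when $l=0$. Put $A_i=\int_{I_i}\alpha_s\,ds\ge L/K$ and $C_i=A_i^{-1}\int_{I_i}\alpha_s\gamma_s^2\,ds$. By (5.5), $\max_i|Q_i''|=o_p(L)$. So, with probability tending to one, for all $i$,

$$
|\hat\gamma^2_{(i-1)L}-C_i|=\Big|\frac{Q_i'-C_iQ_i''}{A_i+Q_i''}\Big|\le\frac KL\big(|Q_i'|+|Q_i''|\big). \tag{5.11}
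$$

(a) Let $\omega_i$ be the sum of the oscillations of $\sigma^2$ and $\gamma^2$ over $[(i-1)L,(i+1)L]$. By (5.2), $\mathbb E\omega_i\le K\sqrt L$. On the event where (5.11) holds, every $t$ assigned to block $i$ satisfies

$$
|\hat\sigma_t^2-\sigma_t^2|\le|Q_i|/L+\omega_i,\qquad |\hat\gamma_t^2-\gamma_t^2|\le K(|Q_i'|+|Q_i''|)/L+\omega_i .
$$

By (5.5), the right sides have expectations at most $K(\Delta^{1/4}L^{-1/2}+L^{1/2})$ and $K(\Delta^{2/5}L^{-1/2}+L^{1/2})$, uniformly in $t$. This proves the pointwise and the integrated bounds.

(b) The first bound follows from (5.5) and (5.10). Likewise, (5.5) and (5.11) give $\max_i|\hat\gamma^2_{(i-1)L}-C_i|=O_p(\Delta^{2/5}/L)$. Finally,

$$
\Big|C_i-\frac1L\int_{I_i}\gamma_s^2\,ds\Big|=\frac1{A_i}\Big|\int_{I_i}\Big(\alpha_s-\frac{A_i}L\Big)\gamma_s^2\,ds\Big|\le K\sup_{s,t\le1,\ |s-t|\le L}|\alpha_s-\alpha_t|.
$$

The process $\alpha$ is a Lipschitz process plus a continuous martingale with Lipschitz quadratic variation. That martingale is a Brownian motion run on a Lipschitz clock. On compact intervals, Brownian motion has modulus of continuity $O(\sqrt{L\log(1/L)})$ almost surely (for both facts see Revuz and Yor (1999), Chapters V and I). The supremum is therefore of this order, which completes the proof. *Q.E.D.*

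### 5.2 Proof of Theorem 2

We return to the original, unlocalized processes. As in ZLB, we separate the plug-in error from the smoothing bias. Write $H_n(y)=\delta_n^{-1}H((y-x)/\delta_n)$.

(a) By Assumption 3(iii), for some random $\eta>0$ the closed $\eta$-neighborhood of $\{\theta_s:s\le1\}$ is a compact subset of $(0,\infty)^2$. When $\|\hat\theta_s-\theta_s\|\le\eta$, use the Lipschitz properties of $g$ and $H$. Otherwise use $|H_n|\le K\delta_n^{-1}\le K\delta_n^{-2}\|\hat\theta_s-\theta_s\|/\eta$. This yields a finite random variable $C$, not depending on $n$, such that

$$
\Big|\hat f_Z(x)-\int_0^1H_n(Z_s)\,ds\Big|\le\frac C{\delta_n^2}\int_0^1\|\hat\theta_s-\theta_s\|\,ds=O_p(\delta_n^{-2}e_n). \tag{5.12}
$$

Let $\mathcal K\subset(0,\infty)$ be a compact interval with $x$ in its interior. By (2.3),

$$
\int_0^1H_n(Z_s)\,ds-f_Z(x)=\int_{\mathcal K}H_n(y)\big(f_Z(y)-f_Z(x)\big)\,dy-f_Z(x)\int_{\mathcal K^c}H_n(y)\,dy+\int_0^1H_n(Z_s)1_{\{Z_s\notin\mathcal K\}}\,ds .
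$$

Condition (ii) gives $\int|H_n(y)||y-x|^\beta dy\le K\delta_n^\beta$. The first term is therefore $O_p(\delta_n^\beta)$ by Assumption 4. So is the second, since $|y-x|$ is bounded below on $\mathcal K^c$.

For the third term we use (iv). If $H(z)=O(|z|^{-1-\beta})$, then $|H_n|\le K\delta_n^\beta$ on $\mathcal K^c$. If $g>0$, the term vanishes for all $n$ on the event that $Z$ stays in $\mathcal K$, and this event has probability arbitrarily close to one when $\mathcal K$ is large. Together with (5.12), this proves (a).

(b) For $t$ assigned to block $i$,

$$
\|\hat\theta_t-\theta_t\|\le\Big\|\hat\theta_{(i-1)L}-\frac1L\int_{I_i}\theta_s\,ds\Big\|+\omega_i .
$$

Integrate over $t\in[0,1]$. The first term contributes $O_p(a_n)$. The second contributes $O_p(\sqrt L)$, by (5.2) after localizing $\sigma$ and $\gamma$. *Q.E.D.*
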